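# Where the single-upload amplitude ceiling of quantum Fourier models needs entanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum model that applies one $R_Y(x)$ encoding to each of $m$ qubits cannot give frequency $k$ a coefficient above a ceiling $c^*(m,k)$, which Sulimov and Lehmann attained with a joint measurement of all qubits. We determine, for $m\to\infty$, the frequencies at which forbidding entangling operations lowers this ceiling. There are exactly two windows: $k$ of order $\sqrt m$, and $k=m-d$ with fixed $d\ge2$. In both, local operations with any number of rounds of classical communication lose a constant factor, whose value we do not compute. Everywhere else, single-qubit measurements with classical feed-forward reach a fraction $1-o(1)$ of the ceiling. Between the windows the ceiling is asymptotic to an explicit Chernoff expression, and single-qubit projective measurements in bases fixed in advance reach at most $2/\pi+o(1)$ of it.

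## 1 Introduction

A circuit that encodes a scalar $x$ once on each of $m$ qubits outputs a trigonometric polynomial $f(x)=\sum_{|k|\le m}c_ke^{ikx}$ [1]. Sulimov and Lehmann [2] computed the largest value $c^*(m,k)$ that $|c_k|$ can take when the encoded qubits pass through an arbitrary channel. Their optimal readout acts jointly on the whole register, and they note that a restricted ansatz need not reach it. This raises the question of how far the ceiling can be lowered by restricting the circuit. We answer it, asymptotically in $m$, for a severe restriction: no entangling gates at all.

The answer has a constructive half and an impossibility half. We give a feed-forward rule that measures one qubit at a time and matches the ceiling, including its prefactor, over almost the whole spectrum. No class of models that contains this rule can have an asymptotically smaller ceiling there. We then prove that in the two remaining frequency windows every local protocol falls short by a constant factor.

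Earlier work on coefficient sizes treats random parameters [3, 4] or unrestricted channels. The latter includes the bound $e^{-k^2/2m}$ of [5] and the exact re-uploading ceilings near the top of the spectrum reported in [6]. Local and joint measurements have been compared for other tasks. Feed-forward is optimal for two pure states [7, 8] and asymptotically optimal for estimating a pure state [9], but it is not optimal for two mixed states [10]. Those results do not decide our problem, which is to discriminate two continuous mixtures of pure states, often with an exponentially small bias that must be matched in relative terms. We borrow two-stage estimation from [9], ideas on adaptive phase measurement from [11, 12], the oscillator limit of many qubits from [13], and the method of stopping a local protocol part-way from [14–16]. Our orthogonality test is similar in spirit to the linear-optics criteria of [17].

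## 2 Results

### 2.1 Entanglement matters in exactly two windows

Let $\psi_x=\cos(x/2)|0\rangle+\sin(x/2)|1\rangle$ and $\rho_x=|\psi_x\rangle\langle\psi_x|^{\otimes m}$. A *readout* is a measurement $\{F_+,F_-\}$ with output $\sigma=\pm1$, and its model is $f(x)=\operatorname{Tr}[(F_+-F_-)\rho_x]$. Every channel followed by an observable of norm at most one gives a model of this form. For $1\le k\le m$, the ceiling of [2] is

$$
c^*(m,k)=\max|c_k|=\|A_\varphi\|_1,\qquad A_\varphi=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(kx-\varphi)\,\rho_x\,dx. \tag{1}
$$

The norm does not depend on $\varphi$, since a common rotation of the qubits shifts $\varphi$. We compare four classes of readout, each with arbitrary classical post-processing.

- **Fixed:** every qubit is measured projectively along an axis of the $XZ$ plane chosen in advance.
- **Sequential:** the same, except that each axis may depend on earlier outcomes.
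- **LOCC:** each qubit belongs to a different party. The parties use arbitrary local instruments and classical communication, with finitely many rounds and outcomes but no bound on their number.
- **Separable:** $F_\pm$ are sums of tensor products of positive single-qubit operators.

The corresponding suprema of $|c_k|$ satisfy $c_{\rm fix}\le c_{\rm seq}\le c_{\rm LOCC}\le c_{\rm sep}\le c^*$.

**Theorem 1 (Classification).** *For any sequence of pairs $1\le k\le m$ with $m\to\infty$, the following are equivalent.*

1. *$c_{\rm seq}/c^*\to1$.*
2. *$c_{\rm LOCC}/c^*\to1$.*
3. *No subsequence has $k/\sqrt m\to\kappa\in(0,\infty)$, and no subsequence has $m-k$ equal to a constant $d\ge2$.*

*Moreover, $c_{\rm seq}/c^*$ is bounded below by a positive absolute constant for all $1\le k\le m$.*

Table 1 lists the five regimes, which are settled by the theorems below.

**Table 1.** The ceiling and the fraction of it available without entanglement, as $m\to\infty$.

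| Frequency | Ceiling $c^*$ | Limit points of $c_{\rm seq}/c^*$ and $c_{\rm LOCC}/c^*$ |
|---|---|---|
| $k/\sqrt m\to0$ | $\sim2/\pi$ | $1$ |
| $k/\sqrt m\to\kappa\in(0,\infty)$ | order $1$ | in $[2/\pi,1)$ |
| $k/\sqrt m\to\infty$ and $m-k\to\infty$ | $\sim\beta(m,k)$, defined below | $1$ |
| $k=m-d$, fixed $d\ge2$ | order $2^{-m}m^{d/2}$ | in $(0,1)$ |
| $k=m-1$ or $k=m$ | $2^{1-m}\sqrt m$ or $2^{-m}$ | $1$ |

### 2.2 Feed-forward reaches the ceiling

For $1\le k<m$ put

$$
\beta(m,k)=\Big(1+\frac km\Big)^{-(m+k)/2}\Big(1-\frac km\Big)^{-(m-k)/2},\qquad D=\min\Big\{\frac{k^2}m,\ m-k\Big\}.
$$

**Theorem 2 (Feed-forward readout).** *There is an absolute constant $C$ such that, for all $1\le k<m$,*

$$
(1-CD^{-1/3})\,\beta\le c_{\rm seq}\le c^*\le\beta
\qquad\text{and}\qquad
c_{\rm seq}\ge\Big(\frac2\pi-C(m-k)^{-1/6}\Big)\beta .
$$

The expression $\beta$ is already close to the ceiling at small sizes. For $m=12$ it gives $0.208$ at $k=6$ and $0.054$ at $k=8$, against the exact values $0.200$ and $0.052$ in [2].

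The proof moves the Fourier integral into the complex plane. There $c_k/\beta$ becomes the mean of a phase factor in an auxiliary experiment on noisy qubits. Most of the qubits are used to learn this phase, and the last few steer it to a multiple of $\pi$, which the output sign then cancels. The protocol needs no quantum memory, so it can run on a single qubit that is reset and re-encoded $m$ times.

### 2.3 Fixed bases lose at least a factor $\pi/2$ between the windows

**Theorem 3 (Fixed bases).** *If $D\to\infty$, then $\limsup c_{\rm fix}/c^*\le2/\pi$. If in addition $k/m\to0$, then $c_{\rm fix}/c^*\to2/\pi$.*

With fixed bases the phase becomes uniform modulo $\pi$, and a choice of sign recovers at most the mean of $|\cos|$. In this range, feed-forward therefore recovers the entire asymptotic advantage of the joint measurement over fixed bases.

### 2.4 A gap at frequencies of order $\sqrt m$

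**Theorem 4 (Shot-noise window).** *If $m\to\infty$ and $k/\sqrt m\to\kappa\in(0,\infty)$, then $\limsup c_{\rm LOCC}/c^*<1$.*

Here the period of the target is comparable to the resolution $m^{-1/2}$ of the register. An optimal readout must distinguish two orthogonal subspaces of a limiting oscillator without error. We show that the first small piece of information gained by any local protocol already destroys their orthogonality.

### 2.5 A gap just below the top of the spectrum

**Theorem 5 (Edge window).** *Fix $d\ge0$, put $k=m-d$ and let $m\to\infty$. If $d\le1$, then $c_{\rm seq}/c^*\to1$. If $d\ge2$, then*

$$
0<\liminf c_{\rm fix}/c^*\le\limsup c_{\rm sep}/c^*<1 .
$$

The case $d=0$ is the product readout $\cos^mx$ of [2]. The gap for $d\ge2$ holds for every separable readout, whether or not it can be implemented locally.

## 3 Discussion

Outside two windows, the single-upload ceiling is asymptotically a limit of the encoding alone. A large register that saturates it to leading order gives no evidence of useful entanglement, and restricting the entangling structure cannot sharpen it as long as measurement and feed-forward remain available. Inside the windows, a coefficient close enough to the ceiling certifies that the readout is not LOCC.

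The results concern one coefficient of a model with one $R_Y$ upload per qubit. They do not control the other harmonics of the optimal output, which matter when fitting a pure tone. The gaps in Theorems 4 and 5 come from compactness arguments, so we have no numerical values for them, and they may be small. We leave open whether separable readouts can close the gap of Theorem 4.

## 4 Methods

### Proof of Theorem 2

Write $\alpha=k/m=\tanh t$ and $v=\sqrt{1-\alpha^2}=1/\cosh t$, so that $\beta=e^{-kt}\cosh^mt$. Shifting the contour gives

$$
c_k=\frac{e^{-kt}}{2\pi}\int_{-\pi}^{\pi}f(x-it)\,e^{-ikx}\,dx. \tag{2}
$$

The function $f(z)$ is a bilinear form of norm at most one in $\psi_z^{\otimes m}$, and $\|\psi_{x-it}\|^2=\cosh t$. Hence $c^*\le\beta$.

**The auxiliary experiment.** A measurement along the axis $\phi$ returns the direction $\phi$ or $\phi+\pi$. If $\phi_j$ is the direction returned by qubit $j$, a record has probability $\prod_j\cos^2\frac{x-\phi_j}2$. Direct computation gives

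$$
\cos^2\frac{\theta-it}2=\cosh t\cdot\frac{1+v\cos\theta}2\cdot e^{i\gamma(\theta)},
$$

where

$$
e^{i\gamma(\theta)}=\frac{v+\cos\theta+i\alpha\sin\theta}{1+v\cos\theta},\qquad
\gamma'(\theta)=\frac{\alpha}{1+v\cos\theta}. \tag{3}
$$

We take $\gamma$ continuous with $\gamma(0)=0$. It is an increasing bijection of $\mathbb R$ that fixes every multiple of $\pi$. For every sequential readout, (2) becomes

$$
c_k=\beta\,\mathbb E\big[\sigma e^{i\Gamma(x)}\big],\qquad \Gamma(y)=\sum_{j=1}^m\big(\gamma(y-\phi_j)-\alpha y\big). \tag{4}
$$

In this expectation $x$ is uniform and the protocol is run with outcome probabilities $(1+v\cos(x-\phi_j))/2$. All probabilities in this proof and the next refer to that experiment, and $\mathbb E_x$ denotes conditioning on $x$. The function $e^{i\Gamma}$ is $2\pi$-periodic.

**Lemma 1.** *Let $\Gamma_B$ be the part of $\Gamma$ contributed by a block $B$ of $r$ consecutive qubits. For any adaptive choice of axes and any $\delta>0$,*

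$$
\mathbb E_x\sup_{|y-x|\le\delta}\big|e^{i\Gamma_B(y)}-e^{i\Gamma_B(x)}\big|^2\le8rv^2\delta^2 .
$$

*Proof.* Condition on the outcomes before the block. The records $s$ of the block then label a real orthonormal product basis. Let $\Psi_s(y)$ be the coordinates in this basis of

$$
\big(\sqrt v\,e^{-i\alpha y/2}\psi_{y-it}\big)^{\otimes r}.
$$

Then $|\Psi_s(x)|^2$ is the probability of $s$, and $\Psi_s(y)^2$ has phase $e^{i\Gamma_B(y)}$.

In the eigenbasis of $Y$, each tensor factor has frequencies $(\pm1-\alpha)/2$ with weights $(1\pm\alpha)/2$. Their mean is zero and their variance is $v^2/4$, so $\sum_s|\Psi_s'(y)|^2=rv^2/4$. For $|y-x|\le\delta$,

$$
|\Psi_s(x)|^2\,\big|e^{i\Gamma_B(y)}-e^{i\Gamma_B(x)}\big|^2\le16\,|\Psi_s(y)-\Psi_s(x)|^2\le16\,\delta\int_{x-\delta}^{x+\delta}|\Psi_s'|^2 .
$$

Summing over $s$ proves the lemma. ∎

**The protocol.** Let $\Lambda\le m-k$ be a parameter. We may assume that it is large, since the claimed lower bounds are otherwise trivial for large $C$. Note that $mv^2\ge m-k\ge\Lambda$. Put $r=\lceil m/\sqrt\Lambda\rceil$.

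1. Measure $r$ qubits along the axis $0$ and $r$ along $\pi/2$. The sample means of the outcome signs estimate $v(\cos x,\sin x)$. Let $\tilde x$ be the polar angle of this estimate.
2. Measure $m-3r$ qubits along $\tilde x+\pi/2$, with sample mean $\bar s$. Put $\hat x=\tilde x+\arcsin(\bar s/v)$, clipping the argument to $[-1,1]$.
3. For each of the last $r$ qubits, compute the running phase $\Theta=-k\hat x+\sum_{j\text{ measured}}\gamma(\hat x-\phi_j)$. Measure along the axis $\phi$ for which $\gamma(\hat x-\phi)\equiv-\Theta\pmod{2\pi}$.

After the last qubit, $\Theta=\Gamma(\hat x)$.

**The phase is learnt.** Put $K=\log\Lambda$. By Hoeffding's inequality, except with probability $6e^{-K^2/2}$, each of the three sample means is within $K/\sqrt{\text{sample size}}$ of its conditional expectation. On this event, taking the representative of $\tilde x$ nearest to $x$,

$$
|\tilde x-x|=O(K\Lambda^{-1/4}),\qquad|\hat x-x|\le\delta:=\frac{3K}{v\sqrt m}.
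$$

For a block of $n$ qubits measured along one axis $\phi$ with sample mean $\bar s$, equation (3) gives

$$
\Gamma_B'(y)=-\alpha n\,\frac{\mu\,(\bar s-\mu)}{1-\mu^2},\qquad \mu=v\cos(y-\phi). \tag{5}
$$

In stage 2, for $y$ between $x$ and $\hat x$, we have $|\mu|=O(vK\Lambda^{-1/4})$ and $|\bar s-\mu|=O(K/\sqrt m)$. This stage therefore contributes $O(K^3\Lambda^{-1/4})$ to $\Gamma(x)-\Gamma(\hat x)$. By Lemma 1, the phase factors of stages 1 and 3 change by $O(K^2\Lambda^{-1/2})$ in mean square. Altogether,

$$
\mathbb E\big|e^{i\Gamma(x)}-e^{i\Gamma(\hat x)}\big|^2=O(K^6\Lambda^{-1/2})=O(\Lambda^{-1/3}). \tag{6}
$$

**The phase is steered.** At each step of stage 3, one outcome brings $\Theta$ into $\pi\mathbb Z$. Whatever $x$ is, this outcome has probability at least $(1-v)/2\ge\alpha^2/4$. Once $\Theta\in\pi\mathbb Z$, the rule picks $\phi\in\hat x+\pi\mathbb Z$, and both outcomes keep $\Theta$ in $\pi\mathbb Z$.

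Take $\Lambda=D$. Then $e^{i\Gamma(\hat x)}=\pm1$ except with probability at most $e^{-r\alpha^2/4}\le e^{-\sqrt D/4}$. Output $\sigma=\operatorname{sgn}\cos\Gamma(\hat x)$. When the steering succeeds,

$$
1-\operatorname{Re}\big(\sigma e^{i\Gamma(x)}\big)=\tfrac12\big|e^{i\Gamma(x)}-e^{i\Gamma(\hat x)}\big|^2 .
$$

Equations (4) and (6) now give the first lower bound.

For the second, take $\Lambda=m-k$ and output $\operatorname{sgn}\cos(\Gamma(\hat x)-\varphi)$. By (4) and (6),

$$
|c_k|/\beta\ge\mathbb E|\cos(\Gamma(\hat x)-\varphi)|-O(\Lambda^{-1/6}).
$$

The first term on the right has average $2/\pi$ over $\varphi$, so some $\varphi$ gives the claim. ∎

### Proof of Theorem 3

By Theorem 2 we may replace $c^*$ by $\beta$. Equation (4) gives $|c_k|\le\beta\sup_\varphi\mathbb E|\cos(\Gamma(x)-\varphi)|$. The Fourier series of $|\cos|$ converges absolutely, has constant term $2/\pi$ and contains only even harmonics. For the upper bound it therefore suffices to show that $\mathbb Ee^{2il\Gamma(x)}\to0$ for each integer $l\ge1$.

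Let $\phi_1,\dots,\phi_m$ now denote the fixed axes. Given $x$, the outcomes are independent. By (3),

$$
\gamma(\theta+\pi)-\gamma(\theta)\equiv-2\arg(v\sin\theta+i\alpha)\pmod{2\pi}.
$$

Hence $|\mathbb E_xe^{2il\Gamma(x)}|^2=\prod_j\big(1-q(x-\phi_j)\big)$, where

$$
q(\theta)=(\alpha^2+v^2\sin^2\theta)\,\sin^2\!\big(2l\arg(v\sin\theta+i\alpha)\big).
$$

Pass to a subsequence on which $\alpha$ converges. Then $q/(\alpha v)^2$ converges almost everywhere to a function that is positive almost everywhere. This is clear if the limit of $\alpha$ lies in $(0,1)$. The limit function is $4l^2$ if $\alpha\to0$, and $4l^2\sin^2\theta$ if $\alpha\to1$.

For every $\varepsilon>0$ there is thus a $c>0$ such that, eventually, $q\ge c\alpha^2v^2$ outside a fraction $\varepsilon$ of the circle. By Markov's inequality, outside a fraction $2\varepsilon$ of the values of $x$, at least half of the numbers $q(x-\phi_j)$ obey this bound. The product is then at most $e^{-cm\alpha^2v^2/2}\le e^{-cD/4}$, which tends to zero.

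For the lower bound let $\alpha\to0$. Measure half of the qubits along $0$ and the rest along $\pi/2$, and form $\tilde x$ as before. Fix $x\notin\frac\pi2\mathbb Z$. In probability, $\tilde x-x=O(m^{-1/2})$, and (5) gives $\Gamma'=O(\alpha\sqrt m)$ between $x$ and $\tilde x$. So $\Gamma(x)-\Gamma(\tilde x)\to0$ in probability. Averaging over $\varphi$ as in the previous proof gives $c_{\rm fix}\ge(2/\pi-o(1))\beta$. ∎

### Proof of Theorem 4

Suppose that along a subsequence LOCC readouts achieve $|c_k|=c^*-o(1)$.

An LOCC protocol defines a finite tree of non-zero operators $E_1\otimes\dots\otimes E_m$ with $E_j\ge0$. The root is $I$. Each internal node is the sum of its children, which differ from it only in the factor of the acting party. The operator $F_\pm$ is the sum of the leaves with output $\pm1$.

Replace every factor by its entrywise real part. This preserves the listed properties, and it preserves $f$ because $\psi_x$ is real. We may therefore assume that all factors are real.

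**Step 1: the oscillator limit.** Choose $\varphi$ with $|c_k|=\operatorname{Tr}[(F_+-F_-)A_\varphi]$. Let $B_m=\pi\sqrt m\,A_\varphi$, with positive and negative parts $B_m^\pm$. The average $\bar\rho$ of $\rho_x$ has non-zero eigenvalues $2^{-m}\binom mj=O(m^{-1/2})$. Since $-\bar\rho\le A_\varphi\le\bar\rho$, we have $\|B_m\|=O(1)$. By (1),

$$
\operatorname{Tr}[F_-B_m^+]+\operatorname{Tr}[F_+B_m^-]=o(\sqrt m).
$$

It follows that the non-negative function

$$
L_m(x)=\operatorname{Tr}\big[\rho_x\,(B_m^+F_-B_m^++B_m^-F_+B_m^-)\big]
$$

has mean at most $\|\bar\rho\|\,\|B_m\|\,o(\sqrt m)=o(1)$. Choose $x_m$ such that

$$
\int_0^1L_m(x_m+2u/\sqrt m)\,du\to0,
$$

avoiding the finitely many points at which some node has probability zero. A real rotation of every qubit moves $x_m$ to $0$ and shifts $\varphi$.

Identify the normalised symmetric state containing $n$ ones with the oscillator state $|n\rangle$. Register operators act on the oscillator by compression to the symmetric subspace and extension by zero. Pass to a subsequence on which $\varphi$ converges and $F_\pm$ converge weakly to operators $F_\pm^\infty\ge0$.

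The vector $\psi_{2u/\sqrt m}^{\otimes m}$ converges in norm to the coherent state $\Omega_u=e^{-u^2/2}\sum_nu^n|n\rangle/\sqrt{n!}$. Its $n$th coordinate is at most $|u|^ne^{-u^2/4}$ in modulus when $m\ge2n$ and $|u|\le\pi\sqrt m/2$. By dominated convergence on each $|n\rangle$, the uniformly bounded operators $B_m$ converge strongly to

$$
B=\int_{\mathbb R}\cos(\omega u-\varphi)\,|\Omega_u\rangle\langle\Omega_u|\,du\ \propto\ e^{-P^2/4}\cos(\omega Q-\varphi)\,e^{-P^2/4}. \tag{7}
$$

Here $\omega=2\kappa$, $a$ is the annihilation operator, $Q=(a+a^\dagger)/2$ and $P=-i(a-a^\dagger)$. We also write $N=a^\dagger a$.

The positive and negative parts converge strongly as well. The choice of $x_m$ thus gives $F_\mp^\infty B^\pm\Omega_u=0$ for $u\in[0,1]$. These coherent states span a dense subspace, so

$$
F_\mp^\infty=0\quad\text{on }\mathcal H_\pm:=\overline{\operatorname{ran}B^\pm}. \tag{8}
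$$

By (7), $B$ is injective, so $\mathcal H_+\oplus\mathcal H_-$ is the whole space.

**Step 2: test vectors.** Let $\mathcal D_\pm$ be the Schwartz vectors in $\mathcal H_\pm$. All iterated commutators of $B$ with $Q$ and $P$ are bounded. By Duhamel's formula, those of $e^{isB}$ grow at most polynomially in $s$. Fourier inversion shows that $\chi(B)$ preserves Schwartz space for every smooth, compactly supported $\chi$. Taking $\chi$ supported on either open half-line shows that $\mathcal D_\pm$ is dense in $\mathcal H_\pm$.

Give the operator $(a^\dagger)^ia^j$ the *symbol* $w^iz^j$. Let $\mathcal G$ be the real span of the five symmetric operators with symbols

$$
w+z,\qquad wz,\qquad(w+z)^2,\qquad(w+z)wz,\qquad(wz)^2 .
$$

For $G\in\mathcal G$, let $|G|$ be the sum of the absolute values of its five coefficients.

**Lemma 2.** *If $G\in\mathcal G$ and $\langle\xi'|G|\xi\rangle=0$ for all $\xi\in\mathcal D_+$ and $\xi'\in\mathcal D_-$, then $G=0$.*

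*Proof.* Let $\mathfrak A$ be the algebra of operators on Schwartz space that preserve both $\mathcal D_+$ and $\mathcal D_-$. It contains $I$ and $B$, and by density it contains $G$. It is invariant under the translation $Q\mapsto Q+2\pi/\omega$ and the reflection $(Q,P)\mapsto(2\varphi/\omega-Q,-P)$, because both fix $B$.

Suppose $G\ne0$. With $z=q+iy$ and $w=q-iy$, its symbol has the form

$$
g_1q+g_2(q^2+y^2)+g_3q^2+g_4\,q(q^2+y^2)+g_5(q^2+y^2)^2 .
$$

If the degree $e$ in $q$ is at least two, the coefficients of $q^e$ and $q^{e-1}$ do not involve $y$. Taking $e-1$ finite differences under the translation then gives $Q\in\mathfrak A$. Otherwise the symbol is $g_1q+g_2y^2$. If $g_1\ne0$, subtracting the reflected operator gives $Q\in\mathfrak A$. If $g_1=0$, then $P^2\in\mathfrak A$. So $\mathfrak A$ contains $Q$ or $P^2$.

Translate $Q$ so that $\varphi=0$. In the momentum representation, $B$ is then a positive multiple of $J_h$ with $h(p)=e^{-p^2/2}$, where

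$$
(J_h\xi)(p)=h(p+\tfrac\omega2)\,\xi(p+\omega)+h(p-\tfrac\omega2)\,\xi(p-\omega).
$$

A double commutator with $Q$ replaces $h$ by $-h''$. A double commutator with $P^2$ replaces $h$ by $4\omega^2p^2h$. In either case $\mathfrak A$ contains $J_h$ whenever $h$ is an even polynomial times $e^{-p^2/2}$, so these bounded operators commute with $\operatorname{sgn}B$. Such functions $h$ are uniformly dense among the even continuous functions that vanish at infinity.

All these operators decompose over the fibres $\ell^2(p+\omega\mathbb Z)$, $0\le p<\omega$. For almost every $p$, the fibre $\operatorname{sgn}B(p)$ therefore commutes with $J_h(p)$ for every even, continuous, compactly supported $h$.

If $2p\notin\omega\mathbb Z$, the midpoints $p+(j+\frac12)\omega$ have distinct absolute values, so $h$ can select any one of them. Thus $\operatorname{sgn}B(p)$ commutes with every hopping operator $|j\rangle\langle j+1|+|j+1\rangle\langle j|$ on the fibre, and must be a scalar. But $B(p)$ is non-zero and has zero diagonal, so it has spectrum of both signs. This is a contradiction. ∎

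Since $\mathcal G$ is finite-dimensional, there are finitely many pairs of unit vectors $\xi_i\in\mathcal D_+$, $\xi_i'\in\mathcal D_-$ and a constant $c>0$ such that

$$
\max_i|\langle\xi_i'|G|\xi_i\rangle|\ge c\,|G|\qquad\text{for all }G\in\mathcal G. \tag{9}
$$

Fix these vectors. By (8),

$$
\operatorname{err}(F_+,F_-):=\sum_i\big(\langle\xi_i|F_-|\xi_i\rangle+\langle\xi_i'|F_+|\xi_i'\rangle\big)\longrightarrow0 . \tag{10}
$$

We will contradict (10). Implied constants below may depend on the test vectors, but not on $m$ or on the small parameter $\varepsilon$. We always take $m$ large in terms of $\varepsilon$.

**Step 3: stopping the protocol.** Normalise each node as

$$
E=\bigotimes_{j=1}^m\begin{pmatrix}1&\sqrt m\,\lambda_j\\ \sqrt m\,\lambda_j&m\mu_j\end{pmatrix},
$$

and define

$$
\Delta(E)=\Big|\sum_j\lambda_j\Big|+\Big|\sum_j\mu_j-1\Big|+\sum_j(\lambda_j^2+\mu_j^2).
$$

The root has $\Delta=1/m<\varepsilon$. Each node splits as $E=E_++E_-$ with $E_\pm\ge0$, according to the outputs of the leaves below it. An internal node is a convex combination $E=\sum_sq_sE^s$ of its normalised children, and $E_\pm=\sum_sq_sE^s_\pm$.

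We stop exactly at $\Delta=\varepsilon$, using the interpolation of [15, 16]. Suppose $\Delta(E)<\varepsilon$. The segment $(1-\tau)E+\tau E^s$ consists of normalised products, since only one factor varies. Let $\tau_s\in(0,1]$ be its first point with $\Delta=\varepsilon$, or put $\tau_s=1$ if there is none.

Replace $E^s_\pm$ by $(1-\tau_s)E_\pm+\tau_sE^s_\pm$, and replace $q_s$ by probabilities proportional to $q_s/\tau_s$. The averages remain $E_\pm$. Stop at the children with $\Delta=\varepsilon$. The other children are unchanged, and we repeat the construction at those that are not leaves.

The result is a random normalised product $E=E_++E_-$ with $E_\pm\ge0$ and $\mathbb E[E_\pm]=F_\pm$. Every realisation satisfies one of the following:

- (a) $\Delta(E)=\varepsilon$;
- (b) $\Delta(E)<\varepsilon$ and one of $E_\pm$ is zero.

Call $E$ *tame* if $\sum_n\langle n|E|n\rangle/(n+1)^2\le4$. Since $\mathbb E[E]=I$, Markov's inequality shows that $E$ is tame with probability at least $1/2$. For tame $E$ and any Schwartz vector $\xi$, the triangle and Cauchy–Schwarz inequalities give

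$$
\langle\xi|E|\xi\rangle^{1/2}\le2\,\|(N+1)\xi\|. \tag{11}
$$

**Step 4: expansion at the stopping point.** Put $\ell_j=\lambda_j(w+z)+\mu_jwz$ and $\theta_n^2=\prod_{i<n}(1-i/m)$. Evaluating $E$ between tensor powers of $|0\rangle+w|1\rangle/\sqrt m$ and $|0\rangle+z|1\rangle/\sqrt m$ gives the polynomial identity

$$
\sum_{n,n'}\theta_n\theta_{n'}\langle n|E|n'\rangle\frac{w^nz^{n'}}{\sqrt{n!\,n'!}}=\prod_j(1+\ell_j).
$$

Let $R=\varepsilon^{-1/100}$. If $\Delta(E)\le\varepsilon$ and $|w|,|z|\le R$, then $\sum_j|\ell_j|^3=O(R^6\varepsilon^{3/2})$. Expanding the logarithm gives

$$
\prod_j(1+\ell_j)=e^{wz}\big(1+g(w,z)+O(\varepsilon^{4/3})\big),\qquad g=\sum_j\ell_j-wz-\frac12\sum_j\ell_j^2 .
$$

The polynomial $g$ is the symbol of some $G\in\mathcal G$. Its five coefficients are

$$
\sum_j\lambda_j,\qquad\sum_j\mu_j-1,\qquad-\frac12\sum_j\lambda_j^2,\qquad-\sum_j\lambda_j\mu_j,\qquad-\frac12\sum_j\mu_j^2 .
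$$

Because the factors are real, $\Delta(E)/2\le|G|\le\Delta(E)$.

The matrix elements of $(a^\dagger)^ia^j$ have generating function $w^iz^je^{wz}$. By Cauchy's estimate, the remainder above has Taylor coefficients $O(\varepsilon^{4/3}R^{-i-j})$. Compressed to $N\le R^2/4$, the operator $(a^\dagger)^ia^j$ has norm at most $(R/2)^{i+j}$. On this subspace we also have $\theta_n\to1$ as $m\to\infty$. After this compression, therefore,

$$
E=I+G+O(\varepsilon^{4/3})
$$

in operator norm.

The test vectors are Schwartz vectors, so their tails beyond $N=R^2/4$ are $O(\varepsilon^2)$ even after multiplication by $(N+1)^2$. Using (11) for the tails, and $\langle\xi_i'|\xi_i\rangle=0$, we obtain for tame $E$

$$
\langle\xi_i|E|\xi_i\rangle=1+O(\varepsilon),\qquad\langle\xi_i'|E|\xi_i'\rangle=1+O(\varepsilon),\qquad
\langle\xi_i'|E|\xi_i\rangle=\langle\xi_i'|G|\xi_i\rangle+O(\varepsilon^{4/3}).
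$$

Now fix $\varepsilon$ small enough. In case (b), the first two estimates give $\operatorname{err}(E_+,E_-)\ge1/2$. In case (a), we use (9) and apply Cauchy–Schwarz to $E_+$ and $E_-$ separately. For some $i$ this gives

$$
\frac{c\varepsilon}4\le|\langle\xi_i'|E|\xi_i\rangle|\le2\sqrt{2\operatorname{err}(E_+,E_-)} .
$$

The error is linear and non-negative, and $E$ is tame with probability at least $1/2$. Hence $\operatorname{err}(F_+,F_-)\ge c^2\varepsilon^2/256$ for all large $m$, contradicting (10). ∎

### Proof of Theorem 5

Assume $m>2d$. In the symmetric eigenbasis of $\sum_jY_j$, the vector $\psi_x^{\otimes m}$ has coordinates $2^{-m/2}\binom mj^{1/2}e^{i(j-m/2)x}$. Since $k>m/2$, the matrix $A_\varphi$ consists of disjoint $2\times2$ blocks linking $j$ to $j+k$. This gives the formula, also recorded in [6],

$$
c^*(m,m-d)=2^{-m}\sum_{j=0}^d\sqrt{\binom mj\binom m{d-j}} . \tag{12}
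$$

Take a separable readout, replace its factors by their real parts, and decompose them into rank-one projectors. This produces random angles $\phi_j$ and a random sign $\sigma$ with

$$
\mathbb E\bigotimes_j(I+\cos\phi_j\,Z+\sin\phi_j\,X)=I,\qquad f(x)=\mathbb E\Big[\sigma\prod_j\big(1+\cos(x-\phi_j)\big)\Big].
$$

For a sequential readout, the law is uniform on the $2^m$ records.

Put $\zeta_j=e^{i\phi_j}$, and let $e_n$ be the elementary symmetric polynomials in the $\zeta_j$. The first identity says that $\mathbb E\prod_j\zeta_j^{\nu_j}=0$ for every non-zero $\nu\in\{0,\pm1\}^m$. Hence $\mathbb E|e_n|^2=\binom mn$. Since $1+\cos(x-\phi_j)=\frac12e^{ix}\bar\zeta_j(1+\zeta_je^{-ix})^2$, the second identity gives

$$
c_{m-d}=2^{-m}\,\mathbb E\Big[\sigma\,\bar\zeta_1\cdots\bar\zeta_m\sum_{j=0}^de_je_{d-j}\Big]. \tag{13}
$$

**Constructions.** For $d=0$ use $Z^{\otimes m}$.

For $d=1$, choose each of the axes $2,\dots,m-1$ perpendicular to the sum of the earlier $\zeta_j$. This is a discrete form of Wiseman's feedback [11], and it makes $S=\zeta_1+\dots+\zeta_{m-1}$ have modulus exactly $\sqrt{m-1}$. Choose the last axis so that $S\bar\zeta_1\cdots\bar\zeta_m$ is real for both outcomes, and output its sign. Then (13) gives $|c_{m-1}|\ge2^{1-m}(\sqrt{m-1}-1)$, while $c^*=2^{1-m}\sqrt m$.

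For general $d$, measure every qubit along $Z$ and choose the best sign in (13). The $\zeta_j$ are independent signs. So $m^{-d/2}\sum_je_je_{d-j}$ converges in law to the coefficient of $z^d$ in $e^{2Uz-z^2}$, with $U$ standard normal. This is a non-zero polynomial in $U$, and Fatou's lemma gives $\liminf c_{\rm fix}/c^*>0$.

**Consequences of saturation.** Let $d\ge2$, and suppose that separable readouts have $|c_{m-d}|/c^*\to1$ along a subsequence. Put $h_n=e_n/\sqrt{\binom mn}$, so that $\mathbb E|h_n|^2=1$. All terms of (12) have the same order. Comparing (12) with (13), Cauchy–Schwarz must be asymptotically tight in each term:

$$
\mathbb E|h_{d-j}-\eta\,\bar h_j|^2\to0\qquad(0\le j\le d).
$$

Here $\eta$ is $\sigma\zeta_1\cdots\zeta_m$ times a deterministic phase.

As in the theory of adaptive phase measurements [12], only two statistics survive the limit. With $U=m^{-1/2}\sum_j\zeta_j$ and $V=-m^{-1}\sum_j\zeta_j^2$, we have, for bounded $z$,

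$$
\prod_j(1+\zeta_jz/\sqrt m)=\exp\big(Uz+Vz^2/2+O(m^{-1/2})\big).
$$

Thus $h_n$ is a polynomial of degree $n$ in $U$, with bounded coefficients and a leading coefficient bounded away from zero. The identities $\mathbb E|h_n|^2=1$ therefore bound every moment of $U$.

Pass to a subsequence on which $(U,V,\eta)$ converges in law, and keep the same letters for the limits. By uniform integrability, the limit satisfies $|V|\le1$, $|\eta|=1$ and

$$
\sum_nh_n\frac{z^n}{\sqrt{n!}}=e^{Uz+Vz^2/2},\qquad\mathbb E|h_n|^2=1\ \ (n\ge0),\qquad h_{d-j}=\eta\,\bar h_j\ \ (0\le j\le d), \tag{14}
$$

the last relation holding almost surely.

**The contradiction.** The generating function gives the recurrence

$$
\sqrt n\,h_n=Uh_{n-1}+\sqrt{n-1}\,Vh_{n-2}.
$$

In particular, $h_0=1$, $h_1=U$, $h_2=(U^2+V)/\sqrt2$ and $h_3=(U^3+3UV)/\sqrt6$.

Put $s=\sqrt{(d-1)/2}$. At $n=d$, the recurrence and (14) give

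$$
\sqrt d=|U|^2+s\big(V\bar U^2+|V|^2\big).
$$

Since $s<\sqrt d$, we have $y:=|U|^2>0$. The same equation shows that $b:=V\bar U^2/y$ is real, with $|b|=|V|\le1$. It now reads

$$
y(1+sb)=\sqrt d-sb^2 . \tag{15}
$$

If $d=2$, equation (15) says that $y+b=\sqrt2$, so $0<y\le1+\sqrt2$. On this interval

$$
|h_3|^2=\frac{y(3\sqrt2-2y)^2}{6}\le\frac{2\sqrt2}3<1,
$$

which contradicts $\mathbb E|h_3|^2=1$.

If $d\ge3$, put $s'=\sqrt{(d-2)/3}$. The recurrence at $n=d-1$ gives

$$
y(1+s'b)=2s-b-3s'b^2 .
$$

Eliminating $y$ with (15) gives a cubic equation for $b$ with leading coefficient $2ss'\ne0$. So $b$ takes at most three values. Also $y$ is bounded, because $|h_d|=1$ and $|V|\le1$. Mehler's formula for Hermite polynomials and (14) give, for $0<r<1$,

$$
\frac1{1-r}=\mathbb E\sum_n|h_n|^2r^n=\mathbb E\left[\frac{\exp\big(yr/(1-br)\big)}{\sqrt{1-b^2r^2}}\right].
$$

Let $r\to1$. If $b=1$ has positive probability, the right side grows faster than any power of $1/(1-r)$. Otherwise $b$ is bounded away from $1$, and the right side is $O((1-r)^{-1/2})$. Both alternatives contradict the left side. ∎

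### Proof of Theorem 1

Statement 1 implies statement 2 because $c_{\rm seq}\le c_{\rm LOCC}\le c^*$. Statement 2 implies statement 3 by Theorems 4 and 5.

Under statement 3, every subsequence has a further subsequence of one of three kinds.

- If $k/\sqrt m\to0$, then $\beta\to1$ and Theorem 2 gives $c_{\rm seq}\ge2/\pi-o(1)$. On the other hand, $|f|\le1$ gives $c^*\le2/\pi$.
- If $D\to\infty$, the first bound of Theorem 2 applies.
- If $m-k\le1$, Theorem 5 applies.

In each case $c_{\rm seq}/c^*\to1$, which proves statement 1.

In the two windows, the ratio $c_{\rm seq}/c^*$ has a positive lower limit, by the second bound of Theorem 2 and by Theorem 5. It is positive for each individual pair, because $\cos^kx$ comes from a fixed readout. No sequence of pairs can therefore drive it to zero. ∎

## References

[1] Schuld, M., Sweke, R. & Meyer, J. J. Effect of data encoding on the expressive power of variational quantum-machine-learning models. *Phys. Rev. A* **103**, 032430 (2021).

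[2] Sulimov, P. & Lehmann, C. Hidden selection rules and amplitude ceilings in quantum Fourier models. arXiv:2611.01314 (2026).

[3] Mhiri, H. et al. Constrained and vanishing expressivity of quantum Fourier models. *Quantum* **9**, 1847 (2025).

[4] Barthe, A. & Pérez-Salinas, A. Gradients and frequency profiles of quantum re-uploading models. *Quantum* **8**, 1523 (2024).

[5] Sulimov, P. & Lehmann, C. Quantum models pay for non-linearity in data encodings. Preprint (2026), as quoted in [2].

[6] Senge, S. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, §10.30.20 (2026).

[7] Dolinar, S. J. An optimum receiver for the binary coherent state quantum channel. *MIT Res. Lab. Electron. Q. Prog. Rep.* **111**, 115 (1973).

[8] Acín, A., Bagan, E., Baig, M., Masanes, Ll. & Muñoz-Tapia, R. Multiple-copy two-state discrimination with individual measurements. *Phys. Rev. A* **71**, 032338 (2005).

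[9] Gill, R. D. & Massar, S. State estimation for large ensembles. *Phys. Rev. A* **61**, 042312 (2000).

[10] Calsamiglia, J., de Vicente, J. I., Muñoz-Tapia, R. & Bagan, E. Local discrimination of mixed states. *Phys. Rev. Lett.* **105**, 080504 (2010).

[11] Wiseman, H. M. Adaptive phase measurements of optical modes: going beyond the marginal Q distribution. *Phys. Rev. Lett.* **75**, 4587 (1995).

[12] Wiseman, H. M. & Killip, R. B. Adaptive single-shot phase measurements: the full quantum theory. *Phys. Rev. A* **57**, 2169 (1998).

[13] Guţă, M. & Kahn, J. Local asymptotic normality for qubit states. *Phys. Rev. A* **73**, 052108 (2006).

[14] Bennett, C. H. et al. Quantum nonlocality without entanglement. *Phys. Rev. A* **59**, 1070 (1999).

[15] Kleinmann, M., Kampermann, H. & Bruß, D. Asymptotically perfect discrimination in the local-operation-and-classical-communication paradigm. *Phys. Rev. A* **84**, 042326 (2011).

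[16] Childs, A. M., Leung, D., Mančinska, L. & Ozols, M. A framework for bounding nonlocality of state discrimination. *Commun. Math. Phys.* **323**, 1121 (2013).

[17] van Loock, P. & Lütkenhaus, N. Simple criteria for the implementation of projective measurements with linear optics. *Phys. Rev. A* **69**, 012302 (2004).
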